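# SPARE: Non-local Data Attribution for Online Reinforcement Learning at the Optimal Interaction Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting a rollout from an online reinforcement learning (RL) run changes every later policy, and therefore the data that the learner goes on to collect. Current attribution methods linearize this effect, while measuring it directly calls for retraining with fresh experience after each deletion. We determine how much experience is needed. Consider an arbitrary learner that collects $n$ rollouts, discards a fixed fraction at random, and uses policies whose likelihood ratio to a reference policy is at most $C$. We prove that estimating all $n$ expected leave-one-out effects to relative error $\varepsilon$ takes
$$\Theta\Big(\min\Big\{C+\frac{\log^2(2C)}{\varepsilon^2},\ \frac{n^2}{\varepsilon^2}\Big\}\Big)$$
training runs' worth of feedback when feedback can be requested on chosen actions. It takes $\Theta(C/\varepsilon^2)$ runs when only reference rollouts are available. Under bounded coverage, non-local attribution thus needs a number of runs that does not grow with the length of training. No smoothness, stability or step-size condition is required. Without coverage, brute-force retraining is optimal. The length-independent rates are attained by **SPARE**, an unbiased method that replays all counterfactual runs on shared pools of rollouts.

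## 1 Introduction

Data attribution asks how a trained model would differ if one training example were removed (Koh and Liang, 2017). In online RL, the learner generates its own data, so a deletion acts through later updates and also through later data collection. Liu et al. (2026) call these the *optimization effect* and the *sampling effect*. They formalize the total as a trajectory-level leave-one-out quantity, RL-LOO, and approximate it by a first-order estimator, RL-IF. Rege (2026) and Gould et al. (2026) study closely related counterfactuals.

Little is known about the cost of estimating these counterfactuals to a prescribed accuracy. The guarantee for RL-IF concerns smooth population updates with a bounded total learning rate. It does not cover sampling noise, clipping or long training. Ground truth is therefore obtained by retraining: Liu et al. use 256 runs for a two-round leave-one-out experiment, and Gould et al. use 1,024 seeds per ablation. When influence is spread over $n$ rollouts, each effect is about $\sqrt n$ times smaller than the run-to-run noise. Independent retraining then needs order $n/\varepsilon^2$ runs for each of the $n$ deletions.

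We ask whether the sampling effect forces this expense. Our contributions are as follows.

- **The optimal cost of non-local attribution (Section 3).** We determine the minimax number of environment interactions up to constants, for every training length and coverage level and all sufficiently small errors. To our knowledge, this is the first such characterization of the cost of attributing an entire online run.
- **The price of the sampling effect (Section 3.3).** With chosen feedback, policy-dependent sampling adds $C$ runs and multiplies the statistical term by $\log^2(2C)$, until the cost of retraining is reached. Both changes are unavoidable.
- **An optimal algorithm for arbitrary learners (Section 4).** SPARE treats the update rule as a black box, so it covers clipped PPO, Adam and multi-epoch training. With one extra logarithmic factor, it also handles two settings without subsampling.

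## 2 Preliminaries

### 2.1 Background

**Online learners.** Training has steps $t=1,\dots,n$, with one rollout per step. The history is $H_t=(X_1,\dots,X_t)$. Each $X_t$ is a rollout in a standard Borel space $\mathcal X$, or the symbol $\bot$ for a discarded rollout.

Let $\nu_t$ be the unknown law of a rollout under a known reference policy $\mu_t$. After history $h$, the learner's rollout has law $\rho_t(h,x)\,\nu_t(dx)$, where the likelihood ratio $\rho_t$ is known. In an episodic MDP or POMDP, $\rho_t$ is the product of the action-probability ratios.

The dependence on $h$ is arbitrary. For example, the learner may keep its policy fixed while it fills a buffer and then run several epochs of updates. Internal random seeds may be fixed or appended to the rollouts.

**Coverage.** The learner has coverage $C\ge1$ if $\rho_t(h,x)\le C$ for all $t,h,x$. The case $C=1$ is a fixed data distribution, with no sampling effect. Other examples are:

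- Every learner in a $K$-armed bandit has coverage $K$.
- Policies proportional to $\mu\,e^{r/\beta}$ with $r\in[0,1]$, as in KL-regularized fine-tuning, have coverage $e^{1/\beta}$.
- The assumptions of Liu et al. (2026, Theorem B.1), with episodes as samples, give coverage $e^2$ on the attribution window. Their gradient bound $G$, score bound $S$ and step sizes limit the change in log-likelihood to $2GS/\overline\Lambda$, where $\overline\Lambda\ge GS$.

**Subsampling.** As in datamodels and Banzhaf valuation (Ilyas et al., 2022; Wang and Jia, 2023), each rollout is discarded independently with a fixed probability $p\in(0,1)$. The law of $X_t$ given $H_{t-1}=h$ is then
$$K_t(h,dx)=p\,\delta_\bot(dx)+(1-p)\,\rho_t(h,x)\,\nu_t(dx).$$
We write $K_tg(h)=\int g(h,x)\,K_t(h,dx)$. Section 4.1 treats $p=0$.

## 3 The Cost of Measuring Data Influence in Online RL

We first define the attribution problem and its cost. We then state the main theorem and interpret it in terms of the sampling effect.

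### 3.1 Problem Formulation

The target is a known function $f(H_n)$ with finite variance $V$, such as a validation score of the final policy. Its expected value when training continues from a history of length $t$ is $u_t=K_{t+1}\cdots K_nf$. The influence of rollout $t$ is
$$I_t:=u_t(H_t')-u_t(H_t),\qquad H'_t:=(H_{t-1},\bot).\tag{1}$$
This is the expected form of RL-LOO, in which a whole rollout is deleted and all later rollouts are collected again. It corresponds to the finite interventional effect of Rege (2026). It contains the optimization and sampling effects to all orders.

An attribution method receives the learner, the target and one training log $H_n$. It may then interact with the environment adaptively. It is **$\varepsilon$-accurate** if, on every instance with coverage $C$,
$$\mathbb E\sum_{t=1}^n(\hat I_t-I_t)^2\le\varepsilon^2\,\mathbb E\sum_{t=1}^nI_t^2.\tag{2}$$
The error is relative, so the requirement remains meaningful when every influence is tiny. The method's **cost** is its worst-case expected number of interactions divided by $n$. Cost is thus measured in training runs.

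We consider two kinds of access.

- **Passive access.** An interaction is one rollout of a reference policy $\mu_t$, for a chosen $t$. This is available in every episodic environment.
- **Active access.** A rollout is a pair $x=(a,y)$. The reference law of $a$ is known, $\rho_t$ depends on $x$ only through $a$, and the feedback $y$ has an unknown law given $(t,a)$. An interaction returns feedback on a chosen $(t,a)$. This covers bandits and language-model post-training, where $a$ is a prompt with a response and $y$ comes from an annotator or verifier.

Let $R_{\rm pas}(n,C,\varepsilon)$ and $R_{\rm act}(n,C,\varepsilon)$ be the infimal costs of $\varepsilon$-accurate methods.

### 3.2 The Optimal Cost of Leave-One-Out in RL

> **Theorem 3.1 (Interaction complexity of attribution).** Fix $p\in(0,1)$. There is $\varepsilon_0>0$ such that for all $n\ge2$, $C\ge1$ and $0<\varepsilon\le\varepsilon_0$,
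> $$R_{\rm act}=\Theta\Big(\min\Big\{C+\frac{\log^2(2C)}{\varepsilon^2},\ \frac{n^2}{\varepsilon^2}\Big\}\Big),\qquad R_{\rm pas}=\Theta\Big(\frac{C}{\varepsilon^2}\Big).$$
> The number $\varepsilon_0$ and the implied constants depend only on $p$.

The upper bounds hold even if training is chaotic. The lower bounds hold in stationary bandit environments, against adaptive methods with unlimited computation. The proof is in Appendix B.

The two parts also settle the usual episodic access model at fixed accuracy.

> **Corollary 3.2 (Episodic access).** Suppose an interaction is one episode of a chosen policy in an unknown episodic environment. For fixed $p$ and fixed $\varepsilon\le\varepsilon_0$, the optimal cost is $\Theta(\min\{C,n^2\})$.

### 3.3 The Price of the Sampling Effect

Liu et al. ask when the sampling effect becomes dominant. Theorem 3.1 identifies when it dominates the cost of attribution. Without a sampling effect, the cost is $\Theta(\varepsilon^{-2})$. With one, and for $n\ge\log(1/\varepsilon)$, active access has three regimes.

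| Coverage | Optimal number of runs | Role of the sampling effect |
|---|---|---|
| $C\lesssim\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-2}\log^2(2C)$ | Adds only logarithmic factors |
| Intermediate | $C$ | Determines the cost, regardless of accuracy |
| $C\gtrsim n^2/\varepsilon^2$ | $n^2/\varepsilon^2$ | Makes brute-force retraining optimal |

The cost is positive in every regime. Hence a method that uses only the training log needs further assumptions to reach arbitrary accuracy.

## 4 Attribution with SPARE

**SPARE: Shared-Pool Attribution by REplay.** SPARE collects one pool of rollouts for each step and runs every counterfactual continuation on these pools.

Put $\tau=\log(1/p)$. A *pool* for step $s$ with weight $w\ge2C$ is a Poisson process of points $(x,r)\in\mathcal X\times[0,\tau]$ with intensity $w(x)\,\nu_s(dx)\,dr$. Its expected size is $\tau\int w\,d\nu_s$. A *base pool* has $w\equiv2C$ and needs only passive access. With active access, any bounded weight $w(a)$ can be realized by sampling the actions first and requesting feedback only on those retained.

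A *replay* at history $h$ scans the pool in increasing order of $r$. It accepts each $x$ with probability $\rho_s(h,x)/w(x)$, using fresh coins. It trains on the first accepted rollout, or on $\bot$ if there is none. Points are never removed from a pool. Averaged over the pools, a replay has exactly the law of a true continuation.

> **Algorithm 1: SPARE**
>
> **Input:** log $H_n$ and an integer $N$. Set $L=nN$.
>
> 1. For $s=1,\dots,n$:
>    - For each $t<s$, run $L$ fresh replays from $H_t$ and $L$ from $H'_t$ through pools $t+1,\dots,s-1$. Call these replays *scouts*.
>    - Set $Y_{t,s}(x)=\frac1L\sum_h(1+\rho_s(h,x))$, summing over the final histories of these $2L$ scouts.
>    - Collect pool $s$ with weight $w_s=2C+N\max_{t<s}Y_{t,s}$. An empty maximum is zero.
> 2. For each $t$, run $L$ fresh replays from $H'_t$ and $L$ from $H_t$ to the end of training.
> 3. Return $\hat I_t$, the mean target of the first group minus that of the second.

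The *passive variant* uses base pools, no scouts, and $n$ replays from each starting history. It averages $N$ independent repetitions.

*Design of the pool weights.* The term $2C$ lets any replay proceed. The second term buys accuracy only on actions that some prefix of the log is forecast to use. These forecasts behave like a martingale in $t$, so their maximum has total mass $O(\log(2C))$. A weighted square-function inequality then bounds the sum of all $n$ errors, at the price of a second logarithm.

> **Theorem 4.1 (Accuracy and cost of SPARE).** Let $\Lambda=2+2\log(1+C)$. Both variants satisfy $\mathbb E[\hat I_t\mid H_n]=I_t$. SPARE has
> $$\mathbb E\sum_t(\hat I_t-I_t)^2\le\frac{98\Lambda}{pN}V,\qquad\text{cost}\le\tau\Big(4C+\frac{1244\,\Lambda N}{p}\Big).$$
> The passive variant has total squared error at most $10V/(pN)$ and cost $2\tau CN$.

Since $V\le\mathbb E\sum_tI_t^2$ (Lemma A.1), the choices $N=\lceil98\Lambda/(p\varepsilon^2)\rceil$ and $N=\lceil10/(p\varepsilon^2)\rceil$ give $\varepsilon$-accuracy. We have not optimized the constants.

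### 4.1 Extension to Training without Subsampling

Some condition on deletion is necessary when $p=0$. Let $n=2$, and let $f=X_2\sim\mathcal N(\theta,1)$ if $X_1=\bot$ and $f=0$ otherwise. Then $I=(\theta,0)$. An accurate method must output zero almost surely at $\theta=0$. If its cost is finite, absolute continuity forces the same output at every $\theta$.

The obstacle is that deletion creates a history unlike any seen in training. This does not happen in two natural settings. Call a rollout *null* if replacing it by $\bot$ changes neither later policies nor the target. Examples are failed attempts in rejection-sampling fine-tuning and zero-reward episodes in REINFORCE without a baseline.

> **Theorem 4.2 (No subsampling).** Let $p=0$, $n\ge 2$ and $\varepsilon\in(0,1)$. Consider either setting.
>
> (a) *Deletion.* At every history, the next rollout is null with probability at least $p_0>0$. Put $\Gamma=1/p_0$.
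>
> (b) *Replacement.* The learner is arbitrary, and $\bot$ in (1) is replaced by an independent redraw of $X_t$. Put $\Gamma=1$.
>
> Then (2) is achievable at active cost $O\big((C+\Gamma^2\Lambda^2/\varepsilon^2)\log(n\Gamma\Lambda/\varepsilon)\big)$ and at passive cost $O(\Gamma C\varepsilon^{-2}\log n)$.

## 5 Related Work

**Training-data attribution and data valuation.** Influence functions (Koh and Liang, 2017) and trajectory methods (Hara et al., 2019) linearize training on fixed data. Datamodels and Banzhaf estimators (Ilyas et al., 2022; Wang and Jia, 2023) reuse retraining runs across examples. There the dataset is given, and the resource is the number of trainings. In our problem the counterfactual data must also be acquired.

**Attribution in online RL.** Hu et al. (2025) study influence within one round. Liu et al. (2026) and Gould et al. (2026) propagate first-order influence through later optimization and sampling, and the latter also treat AdamW. Nautiyal (2026) reports that gradient-based scores can be unstable across runs.

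The closest theoretical work is Rege (2026). It defines the prefix-conditioned target, proves that fixed-log replay cannot recover it in general, and identifies it under overlap by a change of measure. That identity weights a continuation by a product of up to $n$ likelihood ratios, whose variance can grow exponentially in $n$. We give matching finite-sample bounds for all $n$ effects at once.

**Offline evaluation and proof techniques.** Simulating a learner by rejection sampling is an established idea (Li et al., 2011; Dudík et al., 2012; Mandel et al., 2016). Nicol et al. (2014) combine it with bootstrapping, and Kearns et al. (1999) reuse trajectories across policies. What we add is the forecast-weighted pool, the joint error bound over all deletions, and the lower bounds.

Our proofs borrow the Bellman-function method for weighted inequalities (Nazarov et al., 1999) and the forward–backward martingale decomposition (Lyons and Zheng, 1988). The hard instances use additive secret sharing (Ito et al., 1987) and a random code with a list-recovery property (cf. Guruswami and Indyk, 2001). We prove the versions we need.

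## 6 Conclusion and Limitations

We determined the interaction cost of non-local attribution in online RL. Under bounded coverage, all leave-one-out effects can be estimated from a number of runs independent of the training length. As coverage deteriorates, the cost rises to that of brute-force retraining.

The results have several limitations. First, SPARE saves interaction and remains computationally expensive. It uses $O(n^3\Lambda/\varepsilon^2)$ replays, and its passive variant uses $O(n^2/\varepsilon^2)$. The latter order is necessary for black-box targets when $n$ is large (Remark B.5), so faster methods must use structure.

Second, $C$ is a worst-case trajectory-level ratio and can be exponential in the episode length. The lower bounds use specially constructed learners, so particular algorithms such as PPO may be easier.

Third, our target is fixed in advance and we recollect every later rollout. Liu et al. instead build their target from the final policy and hold the current buffer fixed.

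Finally, the joint dependence on $C$ and $\varepsilon$ in the access model of Corollary 3.2 remains open. We report no experiments.

## A Additional Details on SPARE

### A.1 Influence and Variance

Let $d_t=u_t(H_t)-u_{t-1}(H_{t-1})$. These are martingale differences, so $\sum_t\mathbb Ed_t^2=V$.

**Lemma A.1.** We have $V\le\mathbb E\sum_tI_t^2$. If $p>0$, then also $\mathbb E\sum_tI_t^2\le V/p$.

*Proof.* Condition on $H_{t-1}$. Then $I_t+d_t$ is constant, so $\mathbb Ed_t^2=\operatorname{Var}I_t\le\mathbb EI_t^2$. Moreover, $I_t=0$ with probability at least $p$. Cauchy–Schwarz gives $(\mathbb EI_t)^2\le(1-p)\mathbb EI_t^2$, hence $\operatorname{Var}I_t\ge p\,\mathbb EI_t^2$. Remove the conditioning and sum over $t$. ∎

### A.2 Properties of One Pool

Fix a step and drop its index. We allow $p=0$, in which case $\tau=\infty$. Let $\Pi$ be a pool with a deterministic bounded weight $w\ge2C$. Let $\hat K(h,\cdot)$ be the law of a replay's outcome given $\Pi$.

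**Lemma A.2.**

(a) $\mathbb E\hat K(h,\cdot)=K(h,\cdot)$.

(b) Retain each point independently with probability $2C/w(x)$. The result is a base pool, and its kernel $K^0$ satisfies $\mathbb E[K^0\mid\Pi]=\hat K$.

(c) As measures, $\mathbb E[\hat K(h,\cdot)\otimes\hat K(h,\cdot)]\ge\frac12K(h,\cdot)\otimes K(h,\cdot)$.

(d) For each function $g$, there are a $\sigma$-finite measure $\gamma(d\omega)$ and a function $G(h,x,\omega)$, neither depending on $w$, with the following properties. Whenever $Kg^2(h)<\infty$,
$$\iint\rho(h,x)\,G(h,x,\omega)^2\,d\gamma\,d\nu\le\operatorname{Var}_{K(h,\cdot)}g(h,\cdot).\tag{3}$$
For every discrete finite signed measure $\lambda$ on histories with $|\lambda|(Kg^2)<\infty$,
$$\operatorname{Var}\lambda(\hat Kg)\le\iint\frac{\big[\lambda\big(\rho(\cdot,x)G(\cdot,x,\omega)\big)\big]^2}{w(x)}\,d\gamma\,d\nu.\tag{4}$$

*Proof.* (a) The accepted points form a Poisson process with intensity $\rho\,d\nu\,dr$. There is none with probability $e^{-\tau}=p$. Otherwise the first has law $\rho\,d\nu$.

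(b) The first claim is Poisson thinning. Given $\Pi$, the points are retained and then accepted independently, each with probability $(2C/w)(\rho/2C)=\rho/w$.

(c) Extend the pool to $r\in[0,\infty)$ and run two replays from $h$ with independent coins. Let $(x_1,r_1)$ and $(x_2,r_2)$ be their first accepted points. Points accepted by at least one replay arrive at rate $2-\chi$, where $\chi=\int\rho^2/w\,d\nu$. On $\{r_1<r_2\}$, the joint density is
$$e^{-(2-\chi)r_1}\rho(x_1)\Big(1-\frac{\rho(x_1)}{w(x_1)}\Big)e^{-(r_2-r_1)}\rho(x_2)\ \ge\ \tfrac12\,e^{-r_1}\rho(x_1)\,e^{-r_2}\rho(x_2).$$
The case $r_2<r_1$ is symmetric. So the joint law dominates half the product law. Now map $(x,r)$ to $x$ if $r\le\tau$, and to $\bot$ otherwise.

(d) Subtracting a function of $h$ from $g$ changes neither variance, so assume $g(h,\bot)=0$. Put
$$\bar g(h)=\int\rho g\,d\nu,\qquad v_r=(1-pe^r)\bar g,\qquad R_r(h)=\prod_{(x,r')\in\Pi,\ r'\le r}\Big(1-\frac{\rho(h,x)}{w(x)}\Big).$$
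Thus $v_r$ is the expected value of $g$ for a replay that has accepted nothing by time $r$. The conditional expectation of $\hat Kg$ given the pool up to time $r$ is
$$\sum_{(x,r')\in\Pi,\ r'\le r}R_{r'-}\frac{\rho(\cdot,x)}{w(x)}g(\cdot,x)+R_rv_r.$$
At a point $(x,r)$ it jumps by $R_{r-}(\rho/w)(g-v_r)$. Between points its derivative is $-R_r(\bar g-v_r)$, which is minus the compensator of the jumps. The isometry for compensated Poisson integrals gives
$$\operatorname{Var}\lambda(\hat Kg)=\int_0^\tau\!\!\int\frac{\mathbb E\big[\lambda\big(R_r\,\rho(\cdot,x)(g(\cdot,x)-v_r)\big)^2\big]}{w(x)}\,\nu(dx)\,dr.$$

Let $R^0_r$ be the analogous product for the thinned pool $\Pi^0$. As in (b), $R_r=\mathbb E[R_r^0\mid\Pi]$. Jensen's inequality gives (4) with $\omega=(r,\Pi^0)$ and $G=R^0_r\,(g-v_r)$. Here $\gamma$ is the product of Lebesgue measure on $[0,\tau]$ and the law of a base pool.

Finally, $\mathbb E(R_r^0)^2\le\mathbb ER_r^0=e^{-r}$. The left side of (3) is therefore at most
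$$\int_0^\tau e^{-r}\Big(\int\rho g^2d\nu-(1-p^2e^{2r})\bar g^2\Big)dr=(1-p)\int\rho g^2d\nu-(1-p)^2\bar g^2.$$
This is the stated variance. ∎

## B Detailed Theorem Derivations

Sections B.1 and B.2 treat a general *edit* $H'_t=(H_{t-1},X'_t)$. We allow $p\in[0,1)$ and assume
$$\operatorname{Law}(X'_t\mid H_t)\le\Gamma\,K_t(H_{t-1},\cdot).\tag{5}$$
Deletion under subsampling has $\Gamma=1/p$. An independent redraw has $\Gamma=1$. The edits are generated before the pools.

### B.1 Inequalities for Pool Forecasts

For convex $U$, put $D_U(z,z')=U(z)+U(z')-2U(\frac{z+z'}2)\ge0$.

**Lemma B.1.** Let $K^0_1,\dots,K^0_k$ come from independent base pools, independent of the log and edits. Let $F$ be an integrable, possibly vector-valued function of histories of length $k$. Put $F_t=K^0_{t+1}\cdots K^0_kF$. If $U\ge0$ is continuous and convex on a closed convex set containing the values of $F$, then
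$$\sum_{t=1}^k\mathbb E\,D_U\big(F_t(H_t),F_t(H'_t)\big)\le4\Gamma\,\mathbb E\,U(F(H_k)).$$

*Proof.* Assume the right side is finite. Pool $t$ is independent of $(H_{t-1},F_t)$, and $F_{t-1}=K_t^0F_t$. By Lemma A.2(a),
$$\mathbb EU(F_t(H_t))-\mathbb EU(F_{t-1}(H_{t-1}))=\mathbb E\big[\big(K^0_tU(F_t)-U(K^0_tF_t)\big)(H_{t-1})\big].$$
For independent copies $W,W'$, Jensen's inequality gives $\mathbb EU(W)-U(\mathbb EW)\ge\frac12\mathbb ED_U(W,W')$. Apply this under $K_t^0(H_{t-1},\cdot)$, and then use Lemma A.2(c) and (5). The displayed difference is at least $\frac1{4\Gamma}\mathbb ED_U(F_t(H_t),F_t(H'_t))$. Sum over $t$. ∎

**Lemma B.2.** Let $\hat K_1,\dots,\hat K_k$ be the kernels of SPARE. Let $Z$ and $\Psi$ be deterministic functions of histories of length $k$, with $1\le Z\le1+C$ and $\mathbb E\Psi(H_k)^2<\infty$. Put $z_t=\hat K_{t+1}\cdots\hat K_kZ$ and $\psi_t=\hat K_{t+1}\cdots\hat K_k\Psi$. Then
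$$\sum_{t=1}^k\mathbb E\frac{(\psi_t(H'_t)-\psi_t(H_t))^2}{z_t(H'_t)+z_t(H_t)}\le24\,\Gamma\Lambda\,\mathbb E\frac{\Psi(H_k)^2}{Z(H_k)},\tag{6}$$
$$\mathbb E\max_{1\le t\le k}\big(z_t(H'_t)+z_t(H_t)\big)\le311\,\Gamma\Lambda\,\mathbb EZ(H_k).\tag{7}$$

*Proof.* **Reduction to base pools.** Thin each pool as in Lemma A.2(b), with fresh coins. Given everything generated before pool $s$, including earlier thinnings, the thinned pool $s$ has the law of a base pool. Hence the thinned pools are mutually independent and independent of the log and edits.

Now condition on everything except the thinning coins. The kernels $K_s^0$ are then independent with means $\hat K_s$. So the whole array of values of $(z_t,\psi_t)$ at $H_t$ and $H'_t$ is the conditional expectation of the corresponding array for the base pools. The expressions on the left of (6) and (7) are convex in this array. By Jensen's inequality, it suffices to treat independent base pools.

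**Proof of (6).** Let $J=D_{z\log z}(z,z')$. This equals $z+z'$ times the relative entropy of $\mathrm{Bernoulli}(z/(z+z'))$ with respect to $\mathrm{Bernoulli}(1/2)$. Pinsker's inequality gives
$$J\ge\frac{(z-z')^2}{2(z+z')}\ge\tfrac12\big(\sqrt z-\sqrt{z'}\big)^2.\tag{8}$$

For $z\in[1,1+C]$, define
$$\phi(z)=z(\Lambda-\log z),\qquad U(z,\psi)=\psi^2/\phi(z).$$
The function $\phi$ is $\Lambda$-Lipschitz and satisfies $\Lambda z/2\le\phi(z)\le\Lambda z$. Also,
$$2\phi\big(\tfrac{z+z'}2\big)=\phi(z)+\phi(z')+J.$$
Put $c=(\psi+\psi')/(\phi(z)+\phi(z')+J)$. Expanding the squares verifies that
$$D_U=\frac{(\psi-c\phi(z))^2}{\phi(z)}+\frac{(\psi'-c\phi(z'))^2}{\phi(z')}+c^2J.$$
In particular, $U$ is convex. Next write
$$\psi-\psi'=(\psi-c\phi(z))-(\psi'-c\phi(z'))+c\,(\phi(z)-\phi(z')).$$
By (8), $(\phi(z)-\phi(z'))^2\le2\Lambda^2(z+z')J$. Cauchy–Schwarz therefore yields
$$(\psi-\psi')^2\le(\Lambda+2\Lambda^2)(z+z')D_U\le3\Lambda^2(z+z')D_U.$$
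Apply Lemma B.1 to $F=(Z,\Psi)$ and use $U\le2\psi^2/(\Lambda z)$. This proves (6).

**Proof of (7).** Write $\bar Z=\mathbb EZ(H_k)$. Lemma B.1 with $U=z\log z\le\Lambda z/2$, together with (8), gives
$$\sum_t\mathbb E\Big(\sqrt{z_t(H_t)}-\sqrt{z_t(H'_t)}\Big)^2\le4\Gamma\Lambda\bar Z.\tag{9}$$
Define
$$\alpha_t=\sqrt{z_t(H_t)}-(K_t\sqrt{z_t})(H_{t-1}),\qquad\beta_t=\big((K_t^0-K_t)\sqrt{z_t}\big)(H_{t-1}).$$
Applying (9) to an independent redraw gives $\sigma^2:=\sum_t\mathbb E\alpha_t^2\le2\Lambda\bar Z$. Jensen's inequality and Lemma A.2(a) give $\mathbb E\beta_t^2\le\mathbb E\alpha_t^2$. By concavity, $\sqrt{z_{t-1}}\ge K_t^0\sqrt{z_t}$, so
$$\sqrt{z_t(H_t)}\le\sqrt{z_0}+\sum_{j\le t}\alpha_j-\sum_{j\le k}\beta_j+\sum_{t<j\le k}\beta_j.$$

Given all pools, the $\alpha_j$ are martingale differences. Given the log, the $\beta_j$ are martingale differences in reverse time, because $\beta_j$ has mean zero given the pools after $j$. By Doob's $L^2$ inequality, the maxima over $t$ of the three sums have norms at most $2\sigma$, $\sigma$ and $2\sigma$. Since $\mathbb Ez_0=\bar Z$,
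$$\mathbb E\max_tz_t(H_t)\le\big(\sqrt{\bar Z}+5\sigma\big)^2\le101\Lambda\bar Z.$$
Finally, use $z+z'\le3z+2(\sqrt z-\sqrt{z'})^2$ and (9). ∎

### B.2 Upper Bounds: Proofs of Theorems 4.1 and 4.2

**Error decomposition.** Let $\hat u_t=\hat K_{t+1}\cdots\hat K_nf$ and $\tilde I_t=\hat u_t(H'_t)-\hat u_t(H_t)$. For $t<s$, define the signed measure
$$\lambda_{t,s}(g)=(\hat K_{t+1}\cdots\hat K_{s-1}g)(H'_t)-(\hat K_{t+1}\cdots\hat K_{s-1}g)(H_t).$$
Telescoping gives
$$\tilde I_t-I_t=\sum_{s>t}\Delta_{t,s},\qquad\Delta_{t,s}=\lambda_{t,s}\big((\hat K_s-K_s)u_s\big).$$

Let $\mathcal F_{s-1}$ be generated by the log, the edits, and the pools and weights before step $s$. Given $\mathcal F_{s-1}$ and $w_s$, the term $\Delta_{t,s}$ has mean zero. So the terms are orthogonal in $s$ and the estimator is unbiased. The same telescoping, with one starting history and any bounded target, shows that each replay has the law of a true continuation.

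**The scouts.** Fix $s$ and $x$, and take $k=s-1$ and $Z=1+\rho_s(\cdot,x)$ in Lemma B.2. Given $\mathcal F_{s-1}$, the variable $Y_{t,s}(x)$ has mean
$$\bar Y_t=z_t(H_t)+z_t(H'_t)$$
and variance at most $C\bar Y_t/L$. By Chebyshev's inequality, it falls below $\bar Y_t/2$ with probability at most $4C/(L\bar Y_t)$. Since $w_s\ge2C$,
$$\mathbb E\Big[\frac1{w_s(x)}\Bigm|\mathcal F_{s-1}\Big]\le\frac2{N\bar Y_t}+\frac2{L\bar Y_t}\le\frac4{N\bar Y_t}.\tag{10}$$

**Error from the pools.** Take $G$ from Lemma A.2(d) for $g=u_s$, and put $\Psi=\rho_s(\cdot,x)G(\cdot,x,\omega)$. Then $\Psi^2/Z\le\rho_sG^2$. Applying (4), (10), (6) and (3) in that order gives
$$\begin{aligned}\sum_{t<s}\mathbb E\Delta_{t,s}^2&\le\frac4N\iint\sum_{t<s}\mathbb E\frac{\lambda_{t,s}(\Psi)^2}{\bar Y_t}\,d\gamma\,d\nu_s\\&\le\frac{96\Gamma\Lambda}N\iint\mathbb E\big[(\rho_sG^2)(H_{s-1},x,\omega)\big]\,d\gamma\,d\nu_s\le\frac{96\Gamma\Lambda}N\,\mathbb Ed_s^2.\end{aligned}$$
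Summing over $s$ yields $\mathbb E\sum_t(\tilde I_t-I_t)^2\le96\Gamma\Lambda V/N$.

**Error from the final replays.** A continuation from $H_t$ has $\mathbb E(f-\mathbb Ef(H_n))^2=V$. By (5), the corresponding quantity from $H'_t$ is at most $\Gamma V$. Hence
$$\mathbb E\sum_t(\hat I_t-\tilde I_t)^2\le n(1+\Gamma)V/L\le2\Gamma V/N.\tag{11}$$
This error is centered given the log, edits and pools. The total is therefore at most $98\Gamma\Lambda V/N$.

**Cost.** Use $Y\le2\bar Y+2(Y-\bar Y)^2/\bar Y$ and (7) to get
$$\mathbb E\max_{t<s}Y_{t,s}(x)\le622\,\Gamma\Lambda\,\mathbb E[1+\rho_s(H_{s-1},x)]+2nC/L.$$
Since $\rho_s$ integrates to one,
$$\mathbb E\int w_s\,d\nu_s\le4C+1244\,\Gamma\Lambda N.\tag{12}$$
Multiplying by $\tau$ bounds the expected size of each pool.

**The passive variant.** Apply Lemma B.1 with $F=f-\mathbb Ef$ and $U(z)=z^2$. One repetition has $\mathbb E\sum_t\tilde I_t^2\le8\Gamma V$. By the first inequality in (11), its $n$ replays per starting history add at most $2\Gamma V$. The repetitions are unbiased and independent given the log and edits. Their average thus has error at most $10\Gamma V/N$, and its cost is $2\tau CN$. Taking $\Gamma=1/p$ completes the proof of Theorem 4.1. ∎

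**Proof of Theorem 4.2.** In (a), let $X'_t$ have law $K_t(H_{t-1},\cdot)$ conditioned on being null. Then (5) holds with $\Gamma=1/p_0$. Starting from this edit gives the same outputs as starting from $\bot$, so it need not be sampled. In (b), the redraws cost one run with active access, or $C$ runs by rejection sampling with passive access.

In both cases $V\le\mathbb E\sum_tI_t^2$. This is Lemma A.1 in (a), and the sum equals $2V$ in (b). The error bounds above therefore give (2), with $N=\lceil98\Gamma\Lambda/\varepsilon^2\rceil$ for SPARE and $N=\lceil10\Gamma/\varepsilon^2\rceil$ for the passive variant.

The pools are now infinite, so reveal each only as far as it is scanned. At most $M=2n(n+1)L$ replays enter pool $s$. Given $w_s$, their incoming histories are independent of that pool, and each acceptance time is $\mathrm{Exp}(1)$. By a union bound, the last acceptance time has mean at most $1+\log M$.

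That time is a stopping time for the pool marked with the acceptance coins. By optional stopping, the expected number of revealed points is at most $(1+\log M)\,\mathbb E\int w_s\,d\nu_s$. Now apply (12). For the passive variant, use the same argument with $M=2n^2$ in each repetition. ∎

### B.3 A Gaussian Tree Problem

In the lower bounds, the learner navigates a binary tree according to which of its first rollouts are kept. Put $\kappa=1-p$, and let $B_t\sim\mathrm{Bernoulli}(\kappa)$ indicate that rollout $t$ is kept.

For each binary string $z$ of length less than $k$, draw $\xi_z\sim\mathcal N(0,1/k)$ independently. Define
$$\theta(b)=\sum_{t:\,b_t=0}\xi_{b_{<t}},\qquad b\in\{0,1\}^k.$$
Then $\mathbb E\theta(b)^2\le1$ and $\theta(1^k)=0$. Let $\bar\theta(z)$ average $\theta$ over $\mathrm{Bernoulli}(\kappa)$ completions of $z$. Put
$$J_t=\bar\theta(B_{<t},0)-\bar\theta(B_{<t},1).$$

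**Lemma B.3.** A randomized procedure sees $B$ and makes an almost surely finite number $q$ of observations. Each is $\theta(b)$ plus independent $\mathcal N(0,\sigma^2)$ noise, at an adaptively chosen $b$. Let $E$ be an event determined by its transcript, with $\mathbb P(E^c)\le\kappa/2$. Then any estimates $\hat J_t$ satisfy
$$\mathbb E\sum_{t=1}^kB_t(\hat J_t-J_t)^2\ge\frac{\kappa^2/4}{1+\mathbb E[q\mathbf 1_E]/(k^2\sigma^2)}.$$

*Proof.* The quantity $J_t$ equals $\xi_{B_{<t}}$ plus a function of the $\xi$'s at longer strings. Let $q_t$ count observations at strings beginning with $(B_{<t},0)$. These are the only observations that involve $\xi_{B_{<t}}$.

Given the transcript and all other $\xi$'s, the variable $\xi_{B_{<t}}$ is Gaussian with precision $k+q_t/\sigma^2$. Adaptive sampling and stopping do not affect this, since their likelihood factors do not involve $\xi$. The risk is thus at least
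$$\mathbb E\sum_t\frac{\mathbf 1_EB_t}{k+q_t/\sigma^2}\ge\frac{\big(\mathbb E\sum_t\mathbf 1_EB_t\big)^2}{\mathbb E\sum_t\mathbf 1_EB_t(k+q_t/\sigma^2)},$$
by Cauchy–Schwarz. The numerator is at least $(\kappa k/2)^2$. When $B_t=1$, the strings counted by $q_t$ first differ from $B$ at position $t$. Hence $\sum_tB_tq_t\le q$, and the denominator is at most $k^2+\mathbb E[q\mathbf 1_E]/\sigma^2$. ∎

Set $\varepsilon_0^2=p\kappa^4/160$, and fix an $\varepsilon$-accurate method of finite cost $R$, where $\varepsilon\le\varepsilon_0$. In each construction below, the learner and target are fixed and the environment is random. Averaging (2) and Lemma A.1 over the environment gives
$$\mathbb E\sum_t(\hat I_t-I_t)^2\le\varepsilon^2\,\mathbb Ef^2/p.\tag{13}$$

### B.4 Lower Bound for the Statistical Term

**The instance.** Let $k=\min\{\lfloor\log_2(C+1)\rfloor,\lfloor n/2\rfloor\}\ge1$ and $m=n-k$. In the first $k$ steps, the learner and the reference policy play a dummy arm with constant feedback.

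Each $b\ne1^k$ indexes an arm with feedback $\mathcal N(\theta(b),m)$. In the last $m$ steps, the reference policy is uniform on these $2^k-1\le C$ arms. The learner plays arm $B_{\le k}$, and $f$ is the sum of its kept feedback in these steps divided by $\kappa m$. If $B_{\le k}=1^k$, it instead follows the reference policy and $f=0$.

**The bound.** We have $u_k(H_k)=\theta(B_{\le k})$, so $I_t=B_tJ_t$ for $t\le k$. Also $\mathbb Ef^2\le2/\kappa^2$. Including the log, $\mathbb Eq\le Rn+m$. Apply Lemma B.3 with $\sigma^2=m$ and $E$ the whole space. Together with (13), it gives
$$1+\frac{Rn+m}{k^2m}\ge\frac{p\kappa^4}{8\varepsilon^2}.$$
Since $m\ge n/2$ and $\varepsilon\le\varepsilon_0$,
$$R\ge\frac{p\kappa^4k^2}{32\varepsilon^2}=\Omega\Big(\frac{\min\{\log^2(2C),n^2\}}{\varepsilon^2}\Big).\tag{14}$$
In particular, $R\ge1$.

**Passive access.** Take $k=1$. In the last $m$ steps, let the reference policy play the single informative arm with probability $1/C$, and the dummy arm otherwise. Coverage is $C$, and Wald's identity gives $\mathbb Eq\le Rn/C+m$. The same calculation yields
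$$R_{\rm pas}\ge\frac{p\kappa^4C}{32\varepsilon^2}.\tag{15}$$

### B.5 Lower Bound for the Coverage Term

We now show that
$$R_{\rm act}=\Omega\big(\min\{C,n^2/\varepsilon^2\}\big).\tag{16}$$
Let $k=\lfloor n/4\rfloor$ and $\varrho=p^2+\kappa^2<1$. Three cases already follow from (14):

- If $n<4$, then $\varepsilon^{-2}=\Omega(n^2/\varepsilon^2)$.
- If $C\le\varepsilon^{-2}$, then $R=\Omega(C)$.
- If $C>\varepsilon^{-2}$ and $k\varrho^k>\varepsilon^2$, then $C>\varrho^{-k}/k$. Hence $\log(2C)=\Omega(n)$ and $R=\Omega(n^2/\varepsilon^2)$.

We may therefore assume $k\ge1$ and $k\varrho^k\le\varepsilon^2$. Put
$$m=n-2k,\qquad A=\lfloor C\rfloor,\qquad\ell=\lceil\kappa m/2\rceil.$$
Note that $m\ge n/2\ge2k$.

There are $mA$ arms $(s,a)\in[m]\times[A]$. A *code* assigns to each $b\in\{0,1\}^{2k}$ the $m$ arms $(s,a_s(b))$. A set of arms *opens* $b$ if it contains at least $\ell$ of these.

**Lemma B.4.** There is $\delta_0=\delta_0(p)>0$ with the following property. For every integer $1\le Q\le\delta_0mA$, some code lets every set of at most $Q$ arms open at most $4Q/(\kappa m)$ strings.

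*Proof.* Put $D=2^{2/\kappa}\cdot2e/\kappa$ and $\delta_0=1/(3D^2)$. Let $\delta=Q/(mA)$ and $j=\lceil4Q/(\kappa m)\rceil$. Draw all $a_s(b)$ independently and uniformly.

A fixed set of $Q$ arms contains on average $\delta m$ arms of $b$. It therefore opens $b$ with probability at most
$$(\delta m)^\ell/\ell!\le(2e\delta/\kappa)^{\kappa m/2}.$$
These events are independent over $b$. There are at most $(e/\delta)^Q$ sets of $Q$ arms, and at most $2^{mj}$ sets of $j$ strings. So the probability that some $Q$ arms open $j$ strings is at most
$$(e/\delta)^Q(D\delta)^{\kappa mj/2}\le(eD^2\delta)^Q<1.$$
Hence there is a code for which any $Q$ arms open at most $j-1$ strings. ∎

Let $Q=\lfloor3Rn/\kappa\rfloor$. If $Q>\delta_0mA$, then $R\ge\delta_0\kappa C/12$ and (16) holds. Otherwise fix a code from Lemma B.4.

**The environment.** Let $v(b)=\theta(b_{\le k})+\zeta_b$, with independent $\zeta_b\sim\mathcal N(0,1)$. Encode $v(b)$ in $(0,1)$ by the normal distribution function.

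For each $b$ and each $\ell$-subset of $[m]$, independently split this encoding into $\ell$ uniformly random summands modulo one. Give one summand to each member of the subset. The shares held by any $\ell$ indices determine $v(b)$. The shares held by fewer than $\ell$ indices are independent uniforms, whatever $v(b)$ is.

Arm $(s,a)$ deterministically returns the shares held by index $s$ for all $b$ with $a_s(b)=a$.

**The learner.** The learner and the reference policy play a dummy arm for $2k$ steps. Write $B=B_{\le2k}$. At step $2k+s$, the learner plays $(s,a_s(B))$ and the reference policy is uniform on $\{s\}\times[A]$. Coverage is $A\le C$.

If at least $\ell$ of these $m$ rollouts are kept, $f$ is the reconstructed value $v(B)$. Otherwise $f=0$. Thus $\mathbb Ef^2\le2$. The reconstruction probability $\eta$ satisfies $\kappa m\le\eta m+\kappa m/2$, so $\eta\ge\kappa/2$.

For $t\le k$,
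$$I_t=\eta B_t(J_t+e_t),$$
where $e_t$ is the difference between the weighted averages of $\zeta$ over the two subtrees below $B_{<t}$. The squared weights in each average sum to $\varrho^{2k-t}$. Hence $\mathbb Ee_t^2\le2\varrho^k$, and (13) gives
$$\mathbb E\sum_{t\le k}B_t(\hat I_t/\eta-J_t)^2\le\frac{4\varepsilon^2}{p\eta^2}+4k\varrho^k\le\frac{20\varepsilon^2}{p\kappa^2}.\tag{17}$$

**Reduction to the tree problem.** The log and the method's transcript can be simulated as follows. While a string $b$ is unopened, generate its requested shares as independent uniforms. When it becomes opened, make one observation $\theta(b_{\le k})+\mathcal N(0,1)$ and use it as $v(b)$. Then draw its remaining shares from their conditional law. This reproduces the joint law of $\xi$, the log and the transcript, with one observation per opened string.

Let $E$ be the event that the method makes at most $2Rn/\kappa$ queries. Markov's inequality gives $\mathbb P(E^c)\le\kappa/2$. Since $R\ge1$, the log and queries together involve at most $Q$ of the $mA$ arms on $E$. By Lemma B.4, on $E$ we have
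$$q\le4Q/(\kappa m)\le24R/\kappa^2.$$
Lemma B.3 with $\sigma=1$ and (17) now imply
$$1+\frac{24R}{\kappa^2k^2}\ge\frac{p\kappa^4}{80\varepsilon^2}.$$
The right side is at least $2$, so $R=\Omega(k^2/\varepsilon^2)=\Omega(n^2/\varepsilon^2)$. This proves (16). ∎

**Remark B.5.** Let every rollout be a dummy, so that $C=1$, and let $f=v(B)$ be available only through evaluations. Each evaluation is at most one observation in Lemma B.3, and (17) holds with $\eta=1$. Thus $\Omega(n^2/\varepsilon^2)$ evaluations of a black-box target are necessary whenever $k\ge1$, $\varepsilon\le\varepsilon_0$ and $k\varrho^k\le\varepsilon^2$.

### B.6 Proofs of Theorem 3.1 and Corollary 3.2

**Upper bounds.** Theorem 4.1 and Lemma A.1 give
$$R_{\rm act}=O\big(C+\log^2(2C)/\varepsilon^2\big),\qquad R_{\rm pas}=O(C/\varepsilon^2).$$
For retraining, run $L=\lceil2n/(p\varepsilon^2)\rceil$ independent true continuations from each $H_t$ and each $H'_t$. As in (11), the total squared error is at most $n(1+1/p)V/L\le\varepsilon^2V$. The cost is at most $2nL=O(n^2/\varepsilon^2)$.

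**Lower bounds.** The passive bound is (15). For active access, add (14) and (16), and use $\min\{a,c\}+\min\{b,c\}\ge\min\{a+b,c\}$. This proves Theorem 3.1.

**Episodic access.** Retraining and the passive variant only run policies for whole episodes, so both are available in Corollary 3.2. The instances behind (14) and (16) are bandits, where an episode is one query. At fixed $\varepsilon$, the upper and lower bounds are therefore both of order $\min\{C,n^2\}$. ∎
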